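\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{On Black-Box Simulation of Tempered Stable Subordinators: A Guaranteed Error $\eps$ Costs Order $\sqrt{\log(1/\eps)}$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grabchak and Saba simulate tempered stable subordinators through scaled Poisson mixtures and prove polynomial rates of convergence in $L^p$. Their method can be run knowing only the index $\alpha\in(0,1)$, an intensity parameter, an upper bound on the tempering function, and the values of that function at chosen points. We determine how far any method with this information can go. Suppose that the $L^p$ error must be at most $\eps$ for all Borel tempering functions obeying the bound. Then, for every one of them and each $p\in[1,\infty]$, the smallest expected number of evaluations has exact order $\sqrt{\log(1/\eps)}$ as $\eps\downarrow0$. In particular, no such method is exact for the whole class. Exact simulation becomes possible if one is given an interval $(0,b)$ on which the tempering function is at least $1/2$. If the expected number of evaluations is capped at $n$ for the whole class, the best worst-case error has order $n^{-(2-\alpha)/(2\alpha p)}$.
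\end{abstract}

\section{Introduction}

A tempered stable (TS) subordinator is an infinitely divisible distribution on the positive half-line with no drift and L\'evy density $\eta g(x)x^{-1-\alpha}$, where $\eta>0$ and $\alpha\in(0,1)$. The tempering function $g$ is bounded and Borel, and it tends to $1$ at the origin. See \cite{Rosinski} and \cite{GrabchakBook} for properties and applications. Such a random variable is a sum of infinitely many jumps, which is what makes it hard to simulate.

Grabchak and Saba \cite{GS} propose replacing a subordinator $X$ by $aZ(X/a)$, where $Z$ is an independent Poisson process and $a>0$ is small. For TS subordinators with a finite mean, they bound the Kolmogorov error by $\mathcal O(a^{1/(2-\alpha)})$, and they give related bounds in $L^p$. An attractive feature of their method is that it needs no structure from $g$. It suffices to know an upper bound on $g$ and to evaluate $g$ at about $a^{-\alpha}$ random points. By their bound, $\mathcal O(\eps^{-\alpha(2-\alpha)})$ evaluations give error $\eps$.

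We ask how far this can be improved by methods that use the same information and guarantee their accuracy for all tempering functions with the given upper bound. Our main result is that, for every such $g$ and every $L^p$ metric, the optimal expected number of evaluations has order
$$
\sqrt{\log(1/\eps)}\quad\mbox{as }\eps\downarrow0 .
$$
Thus, for fixed $g$ and small $a$, the evaluations spent on the Poisson mixture can buy a guaranteed error of $\exp\{-ca^{-2\alpha}\}$, and only the constant $c$ can be improved. We also find what happens when the guarantee is dropped, and when the cost must be uniform in $g$ as well.

The square root has the same source in both bounds. With $n$ evaluations, a method can produce about $n$ binary digits of the randomness in $X$. It can also be misled, because $g$ might vanish outside of tiny intervals around the points that it examined. When these intervals have length $e^{-Cn}$, this happens with probability about $e^{-Cn^2}$.

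Earlier methods that are more accurate than the Poisson mixture use more knowledge of the distribution. Exact algorithms are available for exponential tempering (\cite{Devroye2009}, \cite{Hofert}), for its truncated version (\cite{Chi}, \cite{DLQ}), and for L\'evy measures that exceed these by a finite measure (\cite{Grabchak2021}, \cite{GLM}). See \cite{Grabchak2026} for recent progress under infinite variation. Chi \cite{Chi} reduces the exact simulation of a subordinator with an explicit L\'evy density to simulation conditional on its being small. The rejection method of \cite{Grabchak2019} requires $g\le1$, $\int_0^\infty(1-g(x))x^{-1-\alpha}\rd x<\infty$, and values of the target pdf. The schemes of \cite{Tankov} and \cite{KOT} match moments of the L\'evy measure and reach any polynomial order for smooth test functions. None of these papers bounds the number of evaluations of $g$ from below. Lower bounds of this kind have been studied for log-concave densities, see \cite{Chewi}.

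Several of our tools are borrowed. The upper bound uses Bernoulli part extraction \cite{McDonald}, the series method \cite{Devroye1986}, and the simulation of events from unbiased estimates of their probabilities \cite{LKPR}. The main lower bound shares an idea with the necessary condition of Keane and O'Brien \cite{KO} for Bernoulli factories: what an algorithm sees in $n$ steps cannot be too unlikely under other inputs.

Section \ref{sec: background} sets up the model and Section \ref{sec: main} states the theorems. The algorithms are described in Section \ref{sec: alg}, all proofs are collected in Section \ref{sec: proofs}, and Section \ref{sec: ext} discusses extensions.

We close the introduction with notation. The abbreviations iid, cdf, and pdf have their usual meanings. We use $\wedge$ and $\vee$ for minimum and maximum, $1_A$ for an indicator, $|A|$ for Lebesgue measure, and $\hat\sigma(s)=\int e^{isx}\sigma(\rd x)$ for a Fourier transform. The uniform distribution on $(a,b)$, the Poisson distribution with mean $\lambda$, and the exponential distribution with rate $\lambda$ are $U(a,b)$, $\Pois(\lambda)$, and $\Exp(\lambda)$.

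\section{Background}\label{sec: background}

For a measure $M$ on $(0,\infty)$ with $\int(x\wedge1)M(\rd x)<\infty$, let $\ID_0(M)$ be the distribution with characteristic function $e^{\psi_M}$, where
$$
\psi_M(s)=\int_0^\infty\left(e^{isx}-1\right)M(\rd x).
$$
It is the distribution of the sum of the points, or jumps, of a Poisson random measure with intensity $M$, see \cite{Sato}.

Fix $\alpha\in(0,1)$, $\eta>0$, and $K\ge1$. The letters $c$ and $C$ stand for positive constants that depend only on these three numbers and may change from line to line. The same dependence is understood in the phrase ``large enough.'' Let $\G$ be the class of Borel functions $g:(0,\infty)\to[0,K]$ with $\lim_{x\downarrow0}g(x)=1$, and set
$$
M_g(\rd x)=\eta g(x)x^{-1-\alpha}\rd x,\qquad \Lambda(\rd x)=\eta Kx^{-1-\alpha}\rd x,\qquad \beta=\frac{\alpha}{1-\alpha}.
$$
We write $\mu_g=\ID_0(M_g)$ and denote its cdf by $F_g$. For each $g\in\G$, the number
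$$
b(g)=\sup\{b\in(0,1]: g\ge1/2\mbox{ on }(0,b)\}
$$
is positive.

As in \cite{GS}, the $L^p$ distance between distributions with cdfs $F$ and $G$ is $\|F-G\|_p$. We also use total variation distance, which is the largest difference between the probabilities of a Borel set. It dominates $\|F-G\|_\infty$. All of these distances are convex under mixing, and they do not increase when both distributions are convolved with the same probability measure. If $X$ and $Y$ have cdfs $F$ and $G$, then
\begin{equation}\label{eq: interp}
\|F-G\|_1\le\rE|X-Y|\quad\mbox{and}\quad\|F-G\|_p\le\|F-G\|_1^{1/p}\|F-G\|_\infty^{1-1/p}.
\end{equation}

A \emph{sampler} is a randomized algorithm that knows $\alpha$, $\eta$, and $K$ and learns about $g$ only by evaluating it. Formally, it has a random seed, drawn from an arbitrary probability space. At each step, as a measurable function of the seed and of the values seen so far, it either selects a point at which to evaluate $g$ or stops and returns a real number. It must stop almost surely for each $g\in\G$. On input $g$, we denote its number of evaluations by $Q_g$, its output by $Y_g$, and the cdf of $Y_g$ by $G_g$. Only evaluations are counted. A sampler is \emph{$\eps$-accurate in $L^p$} if
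$$
\|G_g-F_g\|_p\le\eps\quad\mbox{for all }g\in\G.
$$

The Poisson mixture of \cite{GS} can be simulated by a sampler. It is $a$ times a sum of zero-truncated $\Pois(x/a)$ variables, where $x$ runs over a Poisson random measure with intensity $(1-e^{-x/a})M_g(\rd x)$. These points can be obtained by thinning the intensity $(1\wedge \frac xa)\Lambda(\rd x)$, which corresponds to the proposal in Algorithm 4 of \cite{GS}. The expected number of evaluations is
\begin{equation}\label{eq: na}
n_a=\int_0^\infty\left(1\wedge\frac xa\right)\Lambda(\rd x)=\frac{\eta K}{\alpha(1-\alpha)}\,a^{-\alpha}.
\end{equation}

\section{Main Results}\label{sec: main}

We start with the lower bound. It holds on every input, including $g(x)=e^{-x}$ and $g\equiv1$.

\begin{thrm}\label{thrm: lower}
Let $n$ be a large enough integer, let $p\in[1,\infty]$, and let $\eps\le2^{-140n^2/\alpha}$. If a sampler is $\eps$-accurate in $L^p$, then
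$$
P(Q_g\le n)\le2^{-n}\quad\mbox{for every }g\in\G.
$$
\end{thrm}

For a given $g$, the proof uses accuracy only at functions that are bounded by $g\vee1_{(0,1)}$ and agree with $g$ outside of a compact subset of $(0,\infty)$. The theorem therefore remains true if $\G$ is restricted by the finite moment assumptions of \cite{GS}. Next comes the matching construction.

\begin{thrm}\label{thrm: upper}
For each $\eps\in(0,1/2]$ there is a sampler such that, for every $g\in\G$, the distribution of $Y_g$ is within $\eps$ of $\mu_g$ in total variation and in $L^p$ for all $p\in[1,\infty]$, and
$$
\rE[Q_g]\le C\sqrt{\log(1/\eps)}+C\,b(g)^{-2\beta}.
$$
\end{thrm}

The sampler is not told $b(g)$. Let $\mathcal Q_p(g,\eps)$ be the infimum of $\rE[Q_g]$ over all samplers that are $\eps$-accurate in $L^p$.

\begin{cor}\label{cor: main}
For every $g\in\G$ and $p\in[1,\infty]$,
$$
c\le\liminf_{\eps\downarrow0}\frac{\mathcal Q_p(g,\eps)}{\sqrt{\log(1/\eps)}}\le\limsup_{\eps\downarrow0}\frac{\mathcal Q_p(g,\eps)}{\sqrt{\log(1/\eps)}}\le C.
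$$
Further, no sampler satisfies $Y_g\sim\mu_g$ for all $g\in\G$.
\end{cor}

The following result shows that the only obstacle to exact simulation is not knowing a lower bound on $b(g)$. It needs no regularity of $g$ and no rate in the convergence $g(x)\to1$.

\begin{thrm}\label{thrm: exact}
For each $b\in(0,1]$ there is a sampler such that $\rE[Q_g]\le Cb^{-\beta}$ for all $g\in\G$, and $Y_g\sim\mu_g$ whenever $b(g)\ge b$.
\end{thrm}

Letting $b\downarrow0$ gives samplers whose error, for each fixed $g$, is eventually zero. Hence a lower bound valid for all samplers must ask for some uniformity in $g$, as Theorem \ref{thrm: lower} does. If we ask that the cost be uniform as well, then the optimal rate is polynomial.

\begin{thrm}\label{thrm: minimax}
For $n\ge1$ and $p\in[1,\infty]$, let $e_p(n)$ be the infimum of $\sup_{g\in\G}\|G_g-F_g\|_p$ over all samplers with $\sup_{g\in\G}\rE[Q_g]\le n$. Then
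$$
c\,n^{-\frac{2-\alpha}{2\alpha p}}\le e_p(n)\le C\,n^{-\frac{2-\alpha}{2\alpha p}},
$$
where the exponent is $0$ when $p=\infty$.
\end{thrm}

At the cost \eqref{eq: na} of the Poisson mixture, the best uniform rate is thus $a^{(2-\alpha)/(2p)}$. For $p<\infty$, Theorem 2 in \cite{GS} gives the rate $a^{1/(p(2-\alpha))}$ with a constant that depends on $g$. When $\alpha>2-\sqrt2$, no sampler of the same cost can attain that rate with a constant free of $g$. For $p=\infty$ there is no uniform rate for any $\alpha$. The functions used to prove this vanish on $(1,\infty)$, so moment assumptions do not change these conclusions.

\section{Jump Extraction and Simulation}\label{sec: alg}

Our algorithms rest on the fact that a subordinator plus independent beta noise can be simulated exactly. We explain this first, and then show how to find such noise inside of $\mu_g$. Set $d=\lfloor\beta\rfloor+1$ and
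$$
\kappa(z)=z^d(1-z)^d1_{[0,1]}(z),
$$
and let $B$ denote a random variable whose pdf is proportional to $\kappa$.

Let $u_1,u_2,\dots$ be known positive numbers with $T_k=\sum_{i>k}u_i<\infty$. Let $\xi_i\in[0,u_i]$ be unknown numbers, which can be read one at a time, and let $\xi=\sum_i\xi_i$.

\medskip
\noindent\textbf{Algorithm 1.} Simulation of $\xi+B$ when $T_0\le1$.\\
\textbf{1.} Draw $y\sim U(0,2)$ and $U\sim U(0,1)$ independently, and set $k=0$.\\
\textbf{2.} Let $z_k=y-\sum_{i\le k}\xi_i$ and $J_k=[z_k-T_k,z_k]$. If $J_k\cap[0,1]=\emptyset$, go to step 1.\\
\textbf{3.} Suppose that $J_k$ contains $0$ or $1$. If $U>T_k^d$, go to step 1. If not, read $\xi_{k+1}$, increase $k$ by one, and go to step 2.\\
\textbf{4.} Now $J_k\subset(0,1)$. Independently for $l=1,\dots,2d$, pick $i>k$ with probability $u_i/T_k$, read $\xi_i$, and set $Z_l=z_k-T_k\xi_i/u_i$. If $U\le\prod_{l=1}^dZ_l(1-Z_{d+l})$, return $y$. If not, go to step 1.
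\medskip

\begin{prop}\label{prop: absorb}
1. For any $w>0$ and any value of $T_0$, one can simulate $\xi+wB$ exactly with an expected number of readings at most $C+C\sum_{k\ge0}(1\wedge (T_k/w))^d$.\\
2. Let $\theta:(0,\infty)\to[0,1]$ be Borel, let $R\sim\ID_0(\theta\Lambda)$ be independent of $B$, and let $w\in(0,1]$. One can simulate $R+wB$ exactly, accessing $\theta$ only through evaluations, whose expected number is at most $Cw^{-\beta}$.
\end{prop}

To find the noise we remove jumps one at a time. The state is a pair $(S,M')$, consisting of the sum of the removed jumps and the remaining L\'evy measure. An \emph{extraction} has parameters $t,\lambda>0$ and a measure $N$ on $(0,\infty)$, of mass at most $\lambda$, with $tN\le M'$. We independently draw $\Gamma\sim\Exp(\lambda)$ and a variable $\zeta$ whose distribution is $N/\lambda$ on $(0,\infty)$, with the remaining mass at $0$. The new state is
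$$
\left(S+\zeta1_{[\Gamma\le t]},\ M'-(\Gamma\wedge t)N\right).
$$

\begin{prop}\label{prop: extract}
Start from $(0,M)$ and perform an almost surely finite number of extractions. Their parameters and the decision to stop may depend on the past and on auxiliary randomness. Let $(S,M')$ be the final state and, conditionally on everything drawn, let $R\sim\ID_0(M')$. Then $S+R\sim\ID_0(M)$.
\end{prop}

When $b\le b(g)$ is known, we can extract a jump that has a shifted and scaled beta distribution. For $j\ge1$ let $w_j=b2^{-j}$, let
$$
L_j(\rd x)=\frac\eta2(2w_j)^{-1-\alpha}\kappa(x/w_j-1)\,\rd x,
$$
and let $\ell_j$ be the mass of $L_j$.

\medskip
\noindent\textbf{Algorithm 2.} Exact simulation from $\mu_g$ when $b\le b(g)$.\\
\textbf{1.} Draw independent $\Gamma_j\sim\Exp(\ell_j)$, $j=1,2,\dots$, up to the first index $J$ with $\Gamma_J\le1$.\\
\textbf{2.} Use Proposition \ref{prop: absorb} to return $w_J+w_JB+R$, where $R\sim\ID_0(M_g-\sum_{j\le J}(\Gamma_j\wedge1)L_j)$.
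\medskip

When $b(g)$ is unknown, no finite set of evaluations shows that $L_j\le M_g$. However, two evaluations show that a jump may equally well be $v$ or $v+h$, and this yields one random binary digit. For $h>0$ define
$$
A_h=\{v\in(2h,3h]:g(v)\wedge g(v+h)\ge1/2\},\qquad\lambda_h=\frac\eta4(4h)^{-\alpha},
$$
$$
N_h(\rd x)=\frac{\lambda_h}{2h}1_{A_h\cup(A_h+h)}(x)\,\rd x.
$$
Since $\lambda_h/(2h)=\frac\eta2(4h)^{-1-\alpha}$, we have $N_h\le M_g$. After collecting $r$ consecutive digits, we exchange them for the continuous variable
$$
W_r=\frac B4+\frac{U_0}2+\frac{U_1+\dots+U_r}{4r},
$$
where the $U_i$ are iid $U(0,1)$ and independent of $B$. Its pdf $\chi_r$ is continuous, is bounded by $2$, and vanishes outside of $(0,1)$.

\medskip
\noindent\textbf{Algorithm 3.} Approximate simulation from $\mu_g$, given an integer $m\ge1$.\\
\textbf{1.} Set $S=0$, $M'=M_g$, and $k=1$.\\
\textbf{2.} Set $r=m+k$, $w=k^{-2/\alpha}$, $t=1/(4k^2)$, and $D=0$.\\
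\textbf{3.} For $i=1,\dots,r$ do the following with $h=w2^{-i}$. Independently draw $\Gamma\sim\Exp(\lambda_h)$, $V\sim U(2h,3h)$, and a fair bit $I\in\{0,1\}$. Subtract $(\Gamma\wedge t)N_h$ from $M'$. If $\Gamma\le t$ and $V\in A_h$, add $V$ to $S$ and $hI$ to $D$. If not, go to step 5.\\
\textbf{4.} With probability $\chi_r(D/w)/2$, stop and return $S+wW_r+R$, where $R\sim\ID_0(M')$. Here $R+wB/4$ is simulated by Proposition \ref{prop: absorb}.\\
\textbf{5.} Add $D$ to $S$, increase $k$ by one, and go to step 2.
\medskip

We call $k$ the stage and $i$ the level, and we say that a level succeeds if $\Gamma\le t$ and $V\in A_h$. Within a stage the intervals $(2h,4h]$ are disjoint, so stage $k$ subtracts at most $M_g/(4k^2)$. It follows that, at all times,
\begin{equation}\label{eq: half}
M_g/2\le M'\le M_g.
\end{equation}
The measure $M'$ is stored as the list of pairs $(h,\Gamma\wedge t)$. In stage $k$, one value of $\rd M'/\rd\Lambda$ costs at most $k+1$ evaluations of $g$: one at the point itself and at most one more for each stage.

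\section{Proofs}\label{sec: proofs}

Two lemmas come first. One transfers concentration between distributions that are close in $L^p$. The other justifies the exchange in step 4 of Algorithm 3.

\begin{lemma}\label{lemma: transfer}
Let $X$ and $Y$ have cdfs $F$ and $G$ with $\|F-G\|_p\le\eps$. Let $\mathcal N$ be a union of $J\ge1$ intervals, possibly unbounded, and let $\mathcal N^\rho$ be its closed $\rho$-neighborhood. Then
$$
P(Y\notin\mathcal N^\rho)\le P(X\notin\mathcal N)+\eps\,(2J\vee\rho^{-1}).
$$
\end{lemma}

\begin{proof}
Let $\phi(x)=1\wedge(\mathrm{dist}(x,\mathcal N)/\rho)$. We have $\|\phi'\|_\infty\le1/\rho$ and $\|\phi'\|_1\le2J$, so $\|\phi'\|_{p'}\le 2J\vee\rho^{-1}$ for the conjugate exponent $p'$. Now apply H\"older's inequality to $\rE[\phi(Y)]-\rE[\phi(X)]=\int\phi'(x)(F(x)-G(x))\rd x$.
\end{proof}

Writing $W'=W_r-U_0/2$, we have $\chi_r(x)=2P(W'\le x<W'+1/2)$. A half-open interval of length $1/2$ contains exactly $2^{r-1}$ points of $2^{-r}\mathbb Z$. Therefore
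\begin{equation}\label{eq: discrete}
P(W_r^\circ=j2^{-r})=2^{-r}\chi_r(j2^{-r}),\qquad j=0,\dots,2^r-1,
\end{equation}
defines a probability distribution.

\begin{lemma}\label{lemma: alias}
Let $r$ be large enough, let $w\in(0,1]$, let $w2^{-r}\le h\le w2^{-r/2}$, and set $q=2^{-\alpha r/8}$. Suppose that $|A_h|\ge qh$ and that $R\sim\ID_0(M')$, with $M'\ge M_g/2$, is independent of $W_r$ and $W_r^\circ$. Then the distributions of $wW_r^\circ+R$ and $wW_r+R$ are within $2^{-r^2/2}$ in total variation and in $L^1$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the distribution of $wW_r^\circ$ minus that of $wW_r$. We first treat low frequencies. The last $r$ summands of $W_r$ give $|\hat\chi_r(s)|\le(8r/|s|)^r$. By the Poisson summation formula, for $|s|\le2^r/w$,
\begin{equation}\label{eq: low}
|\hat\Delta(s)|=\Big|\sum_{l\ne0}\hat\chi_r(ws+2\pi l2^r)\Big|\le2\sum_{l\ge1}\left(\frac{8r}{4l2^r}\right)^r\le4(2r2^{-r})^r=:\gamma_r.
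\end{equation}

For high frequencies, let $\sigma$ be the uniform distribution on $A_h$ and let $|s|>2^r/w$, so that $|s|\ge1/h$. For some real $\varphi$ we have $|\hat\sigma(s)|=\int\cos(sx-\varphi)\sigma(\rd x)$. The set of $x\in(2h,3h]$ for which $sx-\varphi$ is within $q/6$ of $2\pi\mathbb Z$ has measure at most
$$
\left(\frac{|s|h}{2\pi}+1\right)\frac{q}{3|s|}\le\frac{qh}2\le\frac{|A_h|}2.
$$
Hence
\begin{equation}\label{eq: high}
|\hat\sigma(s)|\le1-\tfrac12(1-\cos(q/6))\le e^{-cq^2}.
\end{equation}

Since $h^{-\alpha}\ge2^{\alpha r/2}=q^{-4}$, we have
$$
M'\ge\frac\eta4(3h)^{-1-\alpha}|A_h|\,\sigma\ge\frac{\eta}{36}q^{-3}\sigma.
$$
Thus $R$ has, in distribution, an independent compound Poisson summand with jump distribution $\sigma$ and $\eta q^{-3}/36$ expected jumps. Except with probability $e^{-c/q^3}$, this summand has at least $\ell=\lfloor\eta q^{-3}/72\rfloor$ jumps. Both distances between $wW_r^\circ$ and $wW_r$ are at most $1$. By convexity and monotonicity under convolution, each distance in the lemma is therefore at most $e^{-c/q^3}$ plus the corresponding distance with $R\sim\sigma^{*\ell}$.

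Let $f$ be the density of $\Delta*\sigma^{*\ell}$. By \eqref{eq: low} and \eqref{eq: high}, for large enough $r$ we have $|\hat\Delta\hat\sigma^{\ell-1}|\le\gamma_r\vee2e^{-c/q}=\gamma_r$ everywhere. Plancherel's theorem then gives $\|f\|_2\le\gamma_r|A_h|^{-1/2}$. The function $f$ integrates to zero and is supported on an interval of length $w+\ell h\le1+\ell$. By the Cauchy--Schwarz inequality,
$$
\|f\|_1\le\gamma_r\left(\frac{w+\ell h}{qh}\right)^{1/2}\le\gamma_r\left(\frac{2^r+\ell}{q}\right)^{1/2}.
$$
When $R\sim\sigma^{*\ell}$, both distances are at most $(1+\ell)\|f\|_1\le(Cr)^r2^{-r^2}$. The lemma follows for large enough $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: lower}]
Fix $g\in\G$ and set
$$
\delta=2^{-20n/\alpha},\qquad\rho=\delta^{1-3\alpha/4}.
$$
Then $\delta^{-\alpha/4}=32^n$, $\delta\le\rho\le1$, and $\eps\le\delta^{7n}$. For $X\sim\mu_g$ and $x>0$,
$$
P(X>x)\le\Lambda((x,\infty))+\frac1x\int_0^xy\,\Lambda(\rd y)=Cx^{-\alpha}.
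$$
Lemma \ref{lemma: transfer}, with $\mathcal N=(-\infty,1/\delta-3]$ and radius $1$, gives $P(Y_g\ge1/\delta-1)\le C\delta^\alpha$. It remains to bound the probability of
$$
\Omega=\{Q_g\le n,\ Y_g<1/\delta-1\}.
$$

\emph{Step 1: inputs that the sampler may confuse with $g$.} Partition $(\delta,1/\delta]$ into at most $\delta^{-5}$ intervals of length at most $\delta^4$, which we call cells. Partition $(\delta/2,\delta]$ into $n+1$ intervals of equal length. On $\Omega$, there is an $n$-tuple of cells whose union $A$ contains every evaluation point lying in $(\delta,1/\delta]$, and one of the $n+1$ intervals, $H$, contains no evaluation point. By the pigeonhole principle, there are nonrandom $A$ and $H$ for which this happens on an event $\Omega'\subset\Omega$ with
\begin{equation}\label{eq: pigeon}
P(\Omega')\ge\frac{\delta^{5n}}{n+1}P(\Omega).
\end{equation}
For $t\in[0,1]$, let $g_t$ equal $t$ on $H$, equal $0$ on $(\delta,1/\delta]\setminus A$, and equal $g$ elsewhere. Then $g_t\in\G$. Run the sampler on $g_t$ and on $g$ with the same seed. On $\Omega'$ the two runs see the same values, so
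\begin{equation}\label{eq: same}
Y_{g_t}=Y_g\ \mbox{ on }\Omega'\mbox{ for all }t\in[0,1].
\end{equation}

\emph{Step 2: $\mu_{g_t}$ is concentrated on a small set that moves with $t$.} Write $X_t\sim\mu_{g_t}$ as $R_t+S+S'$, where the three terms sum the jumps in $(0,\delta]$, in $A$, and in $(1/\delta,\infty)$. We have $\rE[R_t]=v_0+tv_1$, where $v_0$ does not depend on $t$ and
$$
v_1=\eta\int_Hx^{-\alpha}\rd x\ge\frac{\eta\,\delta^{1-\alpha}}{2n+2}.
$$
Take $u=\pm\delta^{\alpha/2-1}$. Since $e^x-1-x\le x^2$ for $|x|\le1$,
$$
\rE\left[e^{u(R_t-\rE[R_t])}\right]\le\exp\left\{u^2\int_0^\delta x^2\Lambda(\rd x)\right\}\le e^{\eta K}.
$$
As $|u|\rho=32^n$, for large enough $n$ we get
$$
P(|R_t-v_0-tv_1|>\rho)\le2e^{\eta K-32^n}\le\delta^{6n}.
$$

Next, $\Lambda(A)\le n\eta K\delta^{3-\alpha}\le\delta^2$ for large enough $n$. Hence $A$ contains more than $3n$ jumps with probability at most $\delta^{6n}$. Let $\Sigma$ be the set of sums of at most $3n$ left endpoints of the $n$ chosen cells, where repetitions and the empty sum are allowed. It has at most $\binom{4n}{n}\le16^n$ elements. If $A$ contains at most $3n$ jumps, then $S$ is within $3n\delta^4\le\rho$ of $\Sigma$. Finally, if $S'\ne0$ then $X_t>1/\delta$. Thus $P(X_t\notin\mathcal N_t)\le2\delta^{6n}$, where
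$$
\mathcal N_t=\big(\Sigma+v_0+tv_1+[-2\rho,2\rho]\big)\cup[1/\delta,\infty).
$$
Since $2(16^n+1)\vee\rho^{-1}\le1/\delta$, Lemma \ref{lemma: transfer} and accuracy at $g_t$ give
\begin{equation}\label{eq: conc}
P(Y_{g_t}\notin\mathcal N_t^\rho)\le3\delta^{6n}\quad\mbox{for all }t\in[0,1].
\end{equation}

\emph{Step 3: no single output suits most values of $t$.} For each $y<1/\delta-1$ and large enough $n$,
$$
|\{t\in[0,1]:y\in\mathcal N_t^\rho\}|\le\frac{6\rho\,16^n}{v_1}\le Cn\,16^n\delta^{\alpha/4}=Cn2^{-n}\le\frac12.
$$
By Fubini's theorem, \eqref{eq: same}, and \eqref{eq: conc},
$$
\frac12P(\Omega')\le\int_0^1P\big(\Omega'\cap\{Y_g\notin\mathcal N_t^\rho\}\big)\,\rd t\le3\delta^{6n}.
$$
With \eqref{eq: pigeon} this gives $P(\Omega)\le6(n+1)\delta^n$. Therefore $P(Q_g\le n)\le6(n+1)\delta^n+C\delta^\alpha\le2^{-n}$ for large enough $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: absorb}]
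In Part 1 we may take $w=1$ by scaling. Let $k_0$ be the first $k$ with $T_k\le1$, so that $k_0\le\sum_k(1\wedge T_k)^d$. After reading $\xi_1,\dots,\xi_{k_0}$ and setting them aside, we may assume that $T_0\le1$ and use Algorithm 1.

Consider one iteration and put $z=y-\xi$, which almost surely is not $0$ or $1$. The intervals $J_k$ are nested and shrink to $z$. Suppose first that the rejection in step 3 is omitted. If $z\notin[0,1]$, then $y$ is eventually rejected in step 2. If $z\in(0,1)$, then step 4 is reached. There the $Z_l$ are independent, lie in $J_k\subset(0,1)$, and have mean $z$. In both cases $y$ is accepted with probability $\kappa(z)$.

If $J_k$ contains $0$ or $1$, then any product formed later in step 4 has $d$ factors that are at most $T_k$, and its other factors are at most $1$. So the rejection in step 3 never changes the outcome. Since $\xi\in[0,1]$, the accepted value has the distribution of $\xi+B$, and an iteration accepts with probability $\frac12\int_0^1\kappa(z)\rd z$. In a given iteration, step 3 reads $\xi_{k+1}$ with probability at most $T_k^d$, and step 4 makes $2d$ readings. Wald's identity completes Part 1.

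For Part 2, define $s_j$ by $\Lambda((s_j,\infty))=2^j$, so that $s_j=s_02^{-j/\alpha}$. The jumps larger than $s_0$ are simulated by thinning, with one evaluation on average. For $j\ge0$, take independent variables $P_j\sim\Pois(2^j)$, $U_{j,l}\sim U(0,1)$, and $x_{j,l}$ with distribution $2^{-j}\Lambda$ on $(s_{j+1},s_j]$. The other jumps add up to the sum of the terms
$$
\xi_{j,l}=x_{j,l}1_{[l\le P_j,\ U_{j,l}\le\theta(x_{j,l})]}\in[0,s_j],\qquad j\ge0,\quad1\le l\le\bar P_j:=P_j\vee2^{j+2}.
$$
Reading a term takes at most one evaluation. Conditionally on these variables, apply Part 1 to the terms in lexicographic order, with bounds $s_j$. The output is exact.

Put $\bar T_j=\sum_{i\ge j}\bar P_is_i$. We have $\rE[\bar P_j^{2d}]^{1/(2d)}\le C2^j$, so Minkowski's inequality gives $\rE[\bar T_j^{2d}]^{1/(2d)}\le C2^{-j/\beta}$. By the Cauchy--Schwarz inequality and the fact that $d>\beta$, the expected number of evaluations is at most
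$$
C+C\sum_{j\ge0}\rE\left[\bar P_j\left(1\wedge\frac{\bar T_j}{w}\right)^d\right]\le C+C\sum_{j\ge0}2^j\left(1\wedge\frac{2^{-j/\beta}}{w}\right)^d\le Cw^{-\beta}.
$$
\end{proof}

Padding $P_j$ to $\bar P_j$ is what allows this procedure to be run with finitely many random numbers. The probability $\pi_j=P(P_j>2^{j+2})$ is at most $e^{-2^{j+1}}$. The finite set $\{j:P_j>2^{j+2}\}$ can thus be generated first, as the support of a Poisson random measure thinned from intensity $2^{-j}$ to intensity $-\log(1-\pi_j)$. See \cite{BNV} for this type of problem. Each tail sum $T_k$ is then a finite sum plus a geometric series, and the remaining variables are drawn from their conditional distributions when needed.

\begin{proof}[Proof of Proposition \ref{prop: extract}]
Fix $s\in\mathbb R$ and consider $\exp\{isS+\psi_{M'}(s)\}$, whose modulus is at most $1$. Write $\psi=\psi_N(s)$, so that $\rE[e^{is\zeta}]=1+\psi/\lambda$. An extraction multiplies this quantity by a factor whose conditional mean is
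$$
e^{-(\lambda+\psi)t}+\int_0^t(\lambda+\psi)e^{-(\lambda+\psi)u}\rd u=1.
$$
It is therefore a bounded martingale. Optional stopping gives $\rE[e^{is(S+R)}]=e^{\psi_M(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: upper}]
We use Algorithm 3. Write $b=b(g)$ and let $\tau$ be the stage at which the algorithm stops.

\emph{Cost.} Call a level coarse if $4h\ge b$. In each stage the coarse levels come first, and there are at most $\log_2(4/b)$ of them. At the other levels $A_h=(2h,3h]$. Let $H_k$ be the event that stage $k$ is reached and all of its coarse levels succeed. At level $i$ of any stage we have $t\lambda_h\ge\eta2^{i\alpha}/64$. If all $r$ levels succeed, then $D/w$ is uniform on $\{j2^{-r}:0\le j<2^r\}$, so by \eqref{eq: discrete} step 4 stops with probability $1/2$. Hence
$$
P(\tau=k)\ge p_0P(H_k),\qquad p_0:=\frac12\prod_{i\ge1}\left(1-e^{-\eta2^{i\alpha}/64}\right)>0.
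$$
For $k>(2/b)^{\alpha/2}$ there are no coarse levels, so $H_k=\{\tau\ge k\}$. Beyond this point $\tau$ has a geometric tail. Thus $\tau<\infty$ almost surely, and
$$
\rE[\tau]\le Cb^{-\alpha/2},\qquad\rE[\tau^{1+2\beta/\alpha}]\le Cb^{-\alpha/2-\beta}.
$$
If stage $k$ is reached, its step 3 uses at most $2\log_2(4/b)+2(m+k)1_{H_k}$ evaluations. By Proposition \ref{prop: absorb}, the final simulation has conditional expected cost at most $C(\tau+1)\tau^{2\beta/\alpha}$. Since $\alpha\le\beta$,
\begin{equation}\label{eq: cost}
\rE[Q_g]\le2\log_2(4/b)\rE[\tau]+\frac2{p_0}(m+\rE[\tau])+C\rE[\tau^{1+2\beta/\alpha}]\le Cm+Cb^{-2\beta}.
\end{equation}

\emph{Error.} Each level is an extraction acting on $(S+D,M')$, with $N=N_h$, $\lambda=\lambda_h$, and $\zeta=(V+hI)1_{[V\in A_h]}$. The requirement $tN_h\le M'$ follows from \eqref{eq: half}. By Proposition \ref{prop: extract}, if step 4 returned $S+D+R$, the output would have distribution $\mu_g$.

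Condition on $\tau=k$ and on everything drawn up to then, except for the bits of stage $k$ and the random number used in its step 4. This fixes $S$ and $M'$. By \eqref{eq: discrete}, $D$ now has the distribution of $wW_r^\circ$, and it is independent of $R$. So we are comparing $S+wW_r^\circ+R$ with $S+wW_r+R$. In total variation and in $L^1$, their distance is at most $1$.

Call stage $k$ rich if $|A_h|\ge2^{-\alpha r/8}h$ at some level $i\in[r/2,r]$, where $r=m+k$. This property is not random. For a rich stage and large enough $m$, Lemma \ref{lemma: alias} and \eqref{eq: half} bound the conditional distance by $2^{-m^2/2}$. If stage $k$ is not rich, then at least $r/2$ of its levels each succeed with probability at most $2^{-\alpha r/8}$, so $P(\tau=k)\le2^{-\alpha(m+k)^2/16}$. By convexity, the error in both distances is at most
$$
2^{-m^2/2}+\sum_{k\ge1}2^{-\alpha(m+k)^2/16}\le2^{-\alpha m^2/16}
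$$
for all $m\ge m_0$, where $m_0$ depends only on $\alpha$, $\eta$, and $K$. By \eqref{eq: interp}, the same bound holds in every $L^p$. Now take $m=m_0\vee\lceil4\sqrt{\log_2(1/\eps)/\alpha}\,\rceil$ and apply \eqref{eq: cost}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: main}]
The upper bound follows from Theorem \ref{thrm: upper}. For the lower bound, Theorem \ref{thrm: lower} with $n=\lfloor\sqrt{\alpha\log_2(1/\eps)/140}\rfloor$ gives $\rE[Q_g]\ge n/2$ for small $\eps$. A sampler that is exact on $\G$ would satisfy $P(Q_g\le n)\le2^{-n}$ for all large $n$, so it would almost surely never stop.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: exact}]
Run Algorithm 2 on $g\vee\frac121_{(0,b)}$, which equals $g$ when $b(g)\ge b$. We may thus assume that $b(g)\ge b$. The measures $L_j$ live on the disjoint intervals $(w_j,2w_j)\subset(0,b)$, and hence $\sum_jL_j\le M_g$. Step 1 is a sequence of extractions with $t=1$, $N=L_j$, $\lambda=\ell_j$, and $\zeta$ distributed as $w_j(1+B)$. Since $\ell_j\ge c2^{j\alpha}$, we have $P(J>j)\le\exp\{-c2^{j\alpha}\}$ for $j\ge1$.

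The index $J$ and the remaining measure depend only on the $\Gamma_j$, so they are independent of the variable $B$ in the extracted jump. By Propositions \ref{prop: absorb} and \ref{prop: extract}, the output has distribution $\mu_g$ and $\rE[Q_g]\le C\rE[w_J^{-\beta}]\le Cb^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: minimax}]
For the upper bound we use threshold sampling \cite{DLT}. Choose $a$ so that $n_a=n$ in \eqref{eq: na}. By thinning, generate a Poisson random measure with intensity $(1\wedge\frac xa)M_g(\rd x)$, and return the sum $Y$ of $x\vee a$ over its points. This amounts to taking $X\sim\mu_g$ and replacing each jump $x<a$ by $a$ with probability $x/a$ and by $0$ otherwise. Under this coupling,
$$
\rE[(Y-X)^2]=\int_0^ax(a-x)M_g(\rd x)\le Ca^{2-\alpha},
$$
and the upper bound follows from \eqref{eq: interp}.

For the lower bound we use Bakhvalov's method of averaging over random inputs, see \cite{Novak}. Let $\delta=(\Theta n)^{-1/\alpha}$ and $v=\delta^{1-\alpha/2}$, where the constant $\Theta\ge1$ is chosen below. Let $g=1$ on $(0,\delta/2]$ and $g=0$ on $(\delta,\infty)$. Split $(\delta/2,\delta]$ into finitely many equal cells, on which $g$ takes iid Bernoulli values with mean $t_j$. Here $j\in\{0,1\}$, $t_0=1/2$, and $t_1=1/2+1/(8\sqrt n)$. Let $\bar F_j$ and $\bar G_j$ be the averages of $F_g$ and $G_g$ over this random choice.

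The relative entropy of Bernoulli$(t_1)$ with respect to Bernoulli$(t_0)$ is at most $4(t_1-t_0)^2=1/(16n)$. The sampler visits at most $n$ cells on average. By the chain rule, the relative entropy between the two distributions of its seed and observed values is at most $1/16$. Pinsker's inequality gives $\|\bar G_0-\bar G_1\|_\infty\le1/4$.

On the other hand, the mean of $\bar F_1$ exceeds that of $\bar F_0$ by
$$
(t_1-t_0)\,\eta\int_{\delta/2}^\delta x^{-\alpha}\rd x\ge\frac{\eta\sqrt\Theta}{16}\,v.
$$
Each $\mu_g$ has variance at most $\eta v^2$, and the variance of its random mean tends to $0$ as the number of cells grows. With enough cells, both $\bar F_j$ have variance at most $2\eta v^2$. By Chebyshev's inequality, each puts mass at least $7/8$ within $4\sqrt\eta\,v$ of its mean.

Choose $\Theta$ so that $\eta\sqrt\Theta/16\ge8\sqrt\eta+1$. Then $\bar F_0-\bar F_1\ge3/4$ on an interval of length $v$, and so
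$$
\|\bar F_0-\bar G_0\|_p+\|\bar F_1-\bar G_1\|_p\ge v^{1/p}/2.
$$
By convexity, some $g\in\G$ has $\|F_g-G_g\|_p\ge v^{1/p}/4\ge c\,n^{-(2-\alpha)/(2\alpha p)}$.
\end{proof}

\section{Extensions}\label{sec: ext}

\subsection{Monotone Tempering Functions}

The functions $g_t$ in the proof of Theorem \ref{thrm: lower} are far from monotone, and this cannot be avoided. Suppose that $g\in\G$ is nonincreasing, as in \cite{Rosinski} and \cite{GrabchakBook}. Evaluate $g$ at $1,1/2,1/4,\dots$ until reaching a point $b$ with $g(b)\ge1/2$. Then $b\le b(g)$, and Theorem \ref{thrm: exact} applies. Thus one sampler is exact, with a finite expected cost, for all nonincreasing $g\in\G$. This includes $g(x)=e^{-x^\gamma}$ with $0<\gamma\le\alpha$, for which the integrability condition of \cite{Grabchak2019} fails.

\subsection{Bilateral Distributions and Open Questions}

A bilateral TS distribution in the sense of \cite{GS} is the distribution of a difference of two independent TS subordinators. If we simulate the two separately, the costs add, and the error is at most the sum of the two errors. Theorems \ref{thrm: upper} and \ref{thrm: exact} therefore carry over. We have proved the lower bounds only for subordinators.

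We made no attempt to optimize constants and have not tested the algorithms numerically. We do not know whether the ratio in Corollary \ref{cor: main} converges. The case $\alpha\in[1,2)$ also remains to be treated, since Algorithm 1 needs the jumps to be summable.

\begin{thebibliography}{99}\small

\bibitem{BNV} L.V. Bogachev, R. Nuermaimaiti, and J. Voss (2026). Exact sampling of almost surely finite sequences of independent events. arXiv:2611.36024.

\bibitem{Chewi} S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet (2021). The query complexity of sampling from strongly log-concave distributions in one dimension. arXiv:2105.14163.

\bibitem{Chi} Z. Chi (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Advances in Applied Probability}, 44:842--873.

\bibitem{DLQ} A. Dassios, J.W. Lim, and Y. Qu (2020). Exact simulation of a truncated L\'evy subordinator. \emph{ACM Transactions on Modeling and Computer Simulation}, 30: Article 17.

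\bibitem{Devroye1986} L. Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer, New York.

\bibitem{Devroye2009} L. Devroye (2009). Random variate generation for exponentially and polynomially tilted stable distributions. \emph{ACM Transactions on Modeling and Computer Simulation}, 19: Article 18.

\bibitem{DLT} N. Duffield, C. Lund, and M. Thorup (2005). Learn more, sample less: control of volume and variance in network measurement. \emph{IEEE Transactions on Information Theory}, 51:1756--1775.

\bibitem{GLM} J.I. Gonz\'alez C\'azares, F. Lin, and A. Mijatovi\'c (2023). Fast exact simulation of the first-passage event of a subordinator. arXiv:2306.06927.

\bibitem{GrabchakBook} M. Grabchak (2016). \emph{Tempered Stable Distributions: Stochastic Models for Multiscale Processes}. Springer, Cham.

\bibitem{Grabchak2019} M. Grabchak (2019). Rejection sampling for tempered L\'evy processes. \emph{Statistics and Computing}, 29:549--558.

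\bibitem{Grabchak2021} M. Grabchak (2020). An exact method for simulating rapidly decreasing tempered stable distributions. arXiv:2009.05696.

\bibitem{Grabchak2026} M. Grabchak (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

\bibitem{GS} M. Grabchak and S. Saba (2024). On approximations of subordinators in $L^p$ and the simulation of tempered stable distributions. arXiv:2409.09909.

\bibitem{Hofert} M. Hofert (2011). Sampling exponentially tilted stable distributions. \emph{ACM Transactions on Modeling and Computer Simulation}, 22: Article 3.

\bibitem{KO} M.S. Keane and G.L. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219.

\bibitem{KOT} A. Kohatsu-Higa, S. Ortiz-Latorre, and P. Tankov (2012). Optimal simulation schemes for L\'evy driven stochastic differential equations. arXiv:1204.4877.

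\bibitem{LKPR} K. {\L}atuszy\'nski, I. Kosmidis, O. Papaspiliopoulos, and G.O. Roberts (2011). Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures \& Algorithms}, 38:441--452.

\bibitem{McDonald} D.R. McDonald (1979). On local limit theorem for integer-valued random variables. \emph{Theory of Probability and Its Applications}, 24:613--619.

\bibitem{Novak} E. Novak (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, Berlin.

\bibitem{Rosinski} J. Rosi\'nski (2007). Tempering stable processes. \emph{Stochastic Processes and their Applications}, 117:677--707.

\bibitem{Sato} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, Cambridge.

\bibitem{Tankov} P. Tankov (2010). High order weak approximation schemes for L\'evy-driven SDEs. arXiv:1012.5806.

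\end{thebibliography}

\end{document}
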